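# Fully Dynamic Influence Analysis in Subquadratic Amortized Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a fully dynamic index for influence analysis under the independent cascade model, with amortized update time $\tilde O(n^{1.615})$ on arbitrary directed networks of at most $n$ vertices. Here $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. For any budget $k$ given at query time, the index returns a $(1-1/e-\epsilon)$-approximate seed set in $\tilde O(n)$ time. It also estimates the spread $\sigma(S)$ of a set $S$ in $\tilde O(|S|)$ time, with error at most $\epsilon\max\{\sigma(S),\max_v\sigma(\{v\})\}$. The network starts empty, the updates and queries are fixed in advance, and each answer is correct with high probability.

To our knowledge, this is the first truly subquadratic update time for fully dynamic influence maximization in this model. On dense networks, both the index of Ohsaka *et al.* and recomputation by the best static algorithms can take $\Omega(n^2)$ time per update. Our index uses fast matrix multiplication, and its update time becomes $\tilde O(n^{3/2+o(1)})$ if the matrix multiplication exponent is 2.

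## 1. INTRODUCTION

The influential members of a social network change as its links appear, disappear, strengthen, and weaken. Ohsaka, Akiba, Yoshida, and Kawarabayashi [12] introduced an index that accepts all such changes and answers influence queries on the current network. Their main result is that its accuracy does not degrade with the number of updates.

That result does not make updates cheaper than recomputation. Take a complete directed graph on $n/2$ vertices and a separate hub pointing to the remaining vertices, with all probabilities equal to one. If an edge from the complete graph to the hub is repeatedly added and deleted, their index scans $\Omega(n^2)$ edges at each addition. The best static algorithms [15, 18] take $\tilde O(n+m)$ time on a network with $m$ edges, which is also quadratic here.

Peng [13] showed that $n^{1-o(1)}$ time per update is necessary under the Strong Exponential Time Hypothesis. Recomputation is therefore essentially optimal on very sparse networks. We show that it is not optimal on dense ones. Our index supports the five update operations of [12] in $\tilde O(n^{1.615})$ amortized time, starting from the empty network. As in [12, 13], the operations must not depend on the random choices of the index. The two queries are as follows.

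### 1.1 Influence estimation

Given a set $S$, the index estimates its spread $\sigma(S)$ in $\tilde O(|S|)$ time, with error at most $\epsilon\max\{\sigma(S),\max_v\sigma(\{v\})\}$. This never exceeds $\epsilon n$, the error guaranteed in [12] (stated there as $\epsilon$, which must be read as a fraction of $n$).

### 1.2 Influence maximization

Given a budget $k$, the index returns a $(1-1/e-\epsilon)$-approximate seed set in $\tilde O(n)$ time. One index serves all budgets, and neither the update time nor the query time grows with $k$ or $m$. In particular, a seed set can be reported after every update within the same amortized bound.

### 1.3 Our solution

Reachability in one directed graph can be maintained in subquadratic time through a matrix inverse [14]. Influence queries, however, use up to $\tilde O(n)$ independently sampled graphs, and we cannot afford an inverse for each of them. We combine three observations.

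First, a sample for budget $k$ stays useful for $\Theta(\epsilon k)$ updates, because seeding the head of an edge makes that edge irrelevant. Second, when the optimum is small, a suitably truncated sample can be drawn without reading the whole network. Third, when the optimum is large, few sampled graphs are needed, and the optimum still bounds the number of nonzero entries of their inverses. One update can change the optimum drastically. We therefore let each group of inverses fall behind while it is not needed, and later replay the missed updates in an order that preserves sparsity.

Our contributions are the following.

- We design the index and state its guarantee, Theorem 4.1 (Section 4).
- We prove that its answers are accurate after any number of updates. For budgets $k\ge k_0$ and networks with at most $m$ edges, we also obtain amortized update time $\tilde O(\min\{(n+m)/k_0,\ n^2/k_0^2\})$ without matrix multiplication (Section 5).
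- We show how to maintain the sparse inverses (Section 6).

Section 2 discusses earlier work, Section 3 gives definitions, and Section 7 concludes.

## 2. RELATED WORK

### 2.1 Influence analysis in static networks

Kempe *et al.* [8] formulated influence maximization and proved that the spread is monotone and submodular. Borgs *et al.* [2] introduced reverse influence sampling. The running time in their conference paper, on which [12] relies, was later corrected by a factor of $k$.

Seddighin [15] and Zhang [18] recently removed this factor by truncating the reverse searches. We use Zhang's idea of reserving $O(\epsilon k)$ seeds for random vertices drawn in proportion to their search cost, together with his truncated cost statistic. Guo *et al.* [5] had earlier stopped searches at prescribed seeds and skipped over inactive edges. Repeatedly halving a guess for the optimum comes from Tang *et al.* [16].

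### 2.2 Influence analysis in dynamic networks

The indices in [12, 17] repair stored reverse samples by graph search and have no subquadratic bound on the update time. Besides the lower bound above, Peng [13] obtained amortized time $\tilde O(k)$ for networks that only grow.

Our algebraic tools are known. Sankowski [14] reduced dynamic reachability to matrix inversion with batched updates, and later work made this faster [3, 19]. Iwen and Spencer [7] computed sparse matrix products by sparse recovery. Postponing recomputation while a solution remains nearly optimal is familiar from dynamic matching [6].

## 3. PRELIMINARIES

### 3.1 Notations and problem definition

An influence graph is $G=(V,E,p)$ with $V\subseteq[n]$, where $n$ is known in advance and is assumed to be a power of two. We put $p_{uv}=0$ for non-edges. In the independent cascade model, each edge $uv$ is independently *active* with probability $p_{uv}$. For $S\subseteq[n]$, the spread $\sigma(S)$ is the expected number of vertices of $V$ reachable from $S$ along active edges. Let $\mathrm{OPT}_k=\max_{|S|\le k}\sigma(S)$. Subadditivity gives $\sigma(S)\le\lceil |S|/k\rceil\,\mathrm{OPT}_k$.

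An update adds or deletes a vertex, adds or deletes an edge, or changes a probability. An *elementary update* either changes one value $p_{uv}$ or adds or deletes an isolated vertex $v$. In both cases it *touches* $v$. We split a vertex deletion into elementary updates and charge each deleted edge to its addition. As the graph starts empty, this at most doubles the number of updates. Time $t$ is the moment after $t$ elementary updates.

We assume $1/n\le\epsilon<1$. Arithmetic on probabilities and on $O(\log n)$-bit integers takes unit time, as does drawing a uniform random number. Throughout, $C$ is a sufficiently large constant. "With high probability" means with probability $1-n^{-c}$, where $c$ can be made arbitrarily large by increasing $C$.

### 3.2 Sketches and the greedy method

A *sketch* is a pair $(z,x)$, where the target $z$ is uniform in $[n]$ and the values $x(uv)$ are independent and uniform in $[0,1)$. Its *active graph* $H$ has vertex set $[n]$ and the edges $uv$ with $x(uv)<p_{uv}$. Its *reverse set* $R$ consists of the vertices that reach $z$ in $H$ if $z\in V$, and is empty otherwise. For every $S$, we have $\Pr[R\cap S\ne\emptyset]=\sigma(S)/n$ [2]. We write $r(H)$ for the number of ordered pairs $(u,v)$ such that $u$ reaches $v$ in $H$, including those with $u=v$.

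Let $F$ be nonnegative, monotone, and submodular. If $X$ is obtained from $Z$ by $j$ greedy additions, the standard analysis [11] gives
$$F(X)\ge(1-e^{-j/k})\,F(Z\cup S)\quad\text{whenever } |S|\le k.\tag{1}$$

### 3.3 Matrix multiplication

Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix over the rationals. The same algorithms work modulo large primes. The function $\omega$ is symmetric, homogeneous, convex, and nondecreasing, and $\omega(a,b,c+\delta)\le\omega(a,b,c)+\delta$ [10]. We write $\mathrm{MM}(n^a,n^b,n^c)=n^{\omega(a,b,c)}$. Inverting a nonsingular matrix has the same exponent as square multiplication.

Le Gall and Urrutia [9, Table 3] proved the following bounds.

| $c$ | 0.31 | 0.8 | 1 | 1.5 | 1.75 |
|---|---|---|---|---|---|
| $\omega(1,1,c)\le$ | 2 | 2.2223 | 2.373 | 2.7966 | 3.0216 |

Call $\mu\in[1/2,1)$ *admissible* if, with $\nu=(1+\mu)/2$,
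$$\omega(1,\mu,\mu)\le3\mu,\qquad\omega(1,1,\nu)\le1+2\mu,\qquad\omega(\nu,\nu,1-\nu)\le1+\mu.\tag{2}$$

**Lemma 3.1.** *The value $\mu=0.6149$ is admissible, and so is $\mu=1/2$ if $\omega(1,1,1)=2$. For admissible $\mu$ and $0\le\kappa\le(1-\mu)/2$,*
$$\omega(1,\mu+\kappa,\mu+2\kappa)\le3\mu+2\kappa,\qquad\omega(\mu+\kappa,\mu+\kappa,1-\mu-\kappa)\le1+\mu.\tag{3}$$

*Proof.* For $\mu=0.6149$, we have $\omega(1,\mu,\mu)\le1-\mu+2.373\mu<3\mu$ and $\omega(1,1,\nu)\le2.2223+0.00745<1+2\mu$. Since $(1-\nu)/\nu<0.31$, we also have $\omega(\nu,\nu,1-\nu)=2\nu=1+\mu$. If $\omega(1,1,1)=2$, then $\omega(a,b,c)$ is the sum of its two largest arguments, so (2) holds for $\mu=1/2$.

By convexity, it suffices to check (3) at the two endpoints. At $\kappa=(1-\mu)/2$, it consists of the last two inequalities of (2). At $\kappa=0$, it follows from the first inequality of (2) and from $\omega(a,b,c)\le a+b+c$. □

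## 4. PROPOSED METHOD

This section describes an index with the following guarantee.

**Theorem 4.1.** *Let $\mu$ be admissible. Consider a directed influence graph with vertices in $[n]$ that starts empty, and a sequence of updates and queries of any length that is fixed in advance. There is a randomized index with amortized update time $\tilde O(n^{1+\mu+o(1)})$ that answers each of the following queries correctly with probability at least $1-1/n$.*

1. *Given $S\subseteq V$, it estimates $\sigma(S)$ within $\epsilon\max\{\sigma(S),\mathrm{OPT}_1\}$ in $\tilde O(|S|)$ time.*
2. *Given $1\le k\le|V|$, it returns $k$ vertices with spread at least $(1-1/e-\epsilon)\mathrm{OPT}_k$ in $\tilde O(n)$ time.*

*In particular, amortized update time $\tilde O(n^{1.615})$ is achievable, and $\tilde O(n^{3/2+o(1)})$ is achievable if $\omega(1,1,1)=2$.*

### 4.1 Index structure

Let $\eta=\epsilon/28$ and $\lambda=\lceil C\eta^{-2}\log n\rceil$. The index has one part for each *scale* $K\in\{1,2,4,\ldots,n\}$, which serves the budgets $K\le k<2K$. For a fixed scale, put
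$$\ell=\lfloor\eta K\rfloor,\qquad\rho=\frac{C\log n}{\ell+1},\qquad s=2\rho n.$$
Since $\eta K<\ell+1\le K$, we have $1\le\rho K=\tilde O(1)$ and $s=\tilde O(n/K)$.

We maintain the expected in-degrees $d(v)=\sum_up_{uv}$. They define a distribution $\pi$ on $[n]$ by
$$w(v)=1+\min\{d(v),s\},\qquad W=\sum_{v\in[n]}w(v),\qquad\pi(v)=\frac1{2n}+\frac{w(v)}{2W}.$$

For each guess $\theta\in\{K,2K,4K,\ldots,n\}$ of $\mathrm{OPT}_K$, there is a *cell* $(K,\theta)$ with $N=\lambda nK/\theta$ independent sketches. We denote their active graphs by $H_i$ and their reverse sets by $R_i$, and define
$$F(X)=\frac nN\,\bigl|\{i:R_i\cap X\ne\emptyset\}\bigr|.$$

A *table* for the cell either *lists* the vertices of $R_i$ or merely *marks* it, for each $i$. Listing is allowed only if $|R_i|\le s$, and marking only if $\pi(R_i)>\rho$. At least one option is always allowed, because $\pi(R_i)\ge|R_i|/(2n)$. For each vertex, the table also stores the listed sets that contain it.

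A cell is *fresh* if $\theta\le K^2n^\mu$, and *persistent* otherwise. A fresh cell draws new sketches whenever its table is requested. A persistent cell keeps the same pairs $(z_i,x_i)$ while the graph changes, drawing each value $x_i(uv)$ when it is first needed.

### 4.2 Supporting dynamic update operations

An elementary update changes the stored graph and is appended to a log. Whenever the time is a positive multiple of $\ell+1$, scale $K$ runs the following procedure.

**Algorithm 1** Refresh$(K)$.

1. Compute $\pi$, and let $P$ be the set obtained by $\ell$ independent draws from $\pi$.
2. For $\theta=n,n/2,\ldots,K$:
   - *Visit* the cell $(K,\theta)$, that is, compute its table for the current graph.
   - Obtain $X$ from $P$ by $K$ greedy additions for $F$, counting all marked sets as covered.
   - If $F(X)\ge\theta$ or $\theta=K$, *select* this table, store it together with $P$, and stop.

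At time 0, we select the table of $(K,K)$, in which all sets are empty, with $P=\emptyset$.

A fresh cell computes each $R_i$ by a reverse breadth-first search. It stops and marks the set as soon as the discovered vertices have total $\pi$-mass above $\rho$.

The search generates the active edges entering a vertex $v$ one at a time, skipping the others. To this end, we keep for each $v$ a binary tree over $u\in[n]$ whose nodes store products of the values $1-p_{uv}$. Subtrees without edges are left implicit. To find the next active edge after position $u_0$, we draw a uniform $\xi\in(0,1)$ and locate the least $u$ with $\prod_{u_0<u'\le u}(1-p_{u'v})<\xi$, if there is one. This takes $O(\log n)$ time, as does updating the tree.

Persistent cells are implemented in Section 6.

### 4.3 Supporting queries

**Algorithm 2** Influence queries.

*Estimate$(S)$.* Return $F(S)$, computed from the selected table of scale 1.

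*Maximize$(k)$.*

1. Take the scale with $K\le k<2K$, its selected table, and its set $P$.
2. Let $U$ be the set of vertices touched since the last refresh of this scale, so that $|U|\le\ell$.
3. Obtain $X$ from $P\cup U$ by $k-2\ell$ greedy additions for $F$, counting all marked sets as covered.
4. Return $X\cap V$, padded with arbitrary vertices of $V$ to size $k$.

### 4.4 Restarting

After every $n^2$ elementary updates, we discard the index and insert the current graph into a new, empty copy. This takes at most $n^2$ further elementary updates. The amortized time thus at most doubles, and no copy processes more than $2n^2$ updates.

A copy that exceeds the time bounds proved below, or meets a singular matrix, stops working and gives arbitrary answers until it is replaced. Hence the time bounds always hold, and it suffices to show that one copy succeeds with high probability.

## 5. THEORETICAL ANALYSIS

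### 5.1 Correctness

For the analysis, imagine that every fresh cell draws complete sketches at every refresh time, whether or not it is visited. The graph at each time is fixed in advance. So at each fixed time, the sketches of any cell are independent samples for that graph, and they are independent of $P$.

**Lemma 5.1.** *With high probability, the following hold for every cell $(K,\theta)$ at every refresh time of its scale.*

- (a) *$|F(X)-\sigma(X)|\le\eta\max\{\sigma(X),\theta\}$ for all $X$ with $|X|\le3K$.*
- (b) *Every $R_i$ with $\pi(R_i)>\rho$ meets $P$.*
- (c) *In every $H_i$, every vertex $v$ has in-degree at most $C(d(v)+\log n)$.*
- (d) *If $\mathrm{OPT}_K\le4\theta$, then $\sum_ir(H_i)\le8Nn\theta$.*

*The inequality in (a) also holds with high probability for any one fixed set $X$ of arbitrary size.*

*Proof.* There are polynomially many times, cells, and sketches, so we may fix them and take a union bound at the end.

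(a) The number of reverse sets meeting $X$ is binomial with mean $\lambda K\sigma(X)/\theta$. By the Chernoff bound, the inequality fails for a fixed $X$ with probability at most $2e^{-\eta^2\lambda K/3}\le2n^{-CK/3}$. There are at most $(n+1)^{3K}$ sets of size at most $3K$.

(b) If $\ell=0$, then $\rho\ge1$ and there is no such set. Otherwise, $P$ misses such a set with probability at most $e^{-\rho\ell}\le n^{-C/2}$.

(c) The in-degree is a sum of independent indicators with mean $d(v)$, so the Chernoff bound applies.

(d) We have $\mathbb E\,r(H_i)\le n\max\{1,\mathrm{OPT}_1\}\le4n\theta$. The variables $r(H_i)/n^2$ are independent and lie in $[0,1]$, and their sum has mean at most $4N\theta/n=4\lambda K$. The sum exceeds $8\lambda K$ with probability at most $e^{-4\lambda K/3}$. □

From now on we assume (a)–(d). By (b), counting marked sets as covered gives the exact value of $F$ on every superset of $P$. Thus both algorithms perform exact greedy steps for $F$.

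**Lemma 5.2.** *At a refresh, every visited cell satisfies $\mathrm{OPT}_K\le4\theta$, and the selected cell satisfies $\theta\le\max\{K,3\,\mathrm{OPT}_K\}$.*

*Proof.* The first claim is clear for $\theta=n$. If $\mathrm{OPT}_K>2\theta$ at a visited cell, then (1) and Lemma 5.1(a) give $F(X)\ge(1-1/e)(1-\eta)\mathrm{OPT}_K>\theta$, and the loop stops. So the loop proceeds to $\theta/2$ only when $\mathrm{OPT}_K\le4(\theta/2)$.

If the selected cell has $\theta>K$, then $F(X)\ge\theta$. Since $|X|\le2K$, Lemma 5.1(a) yields $2\,\mathrm{OPT}_K\ge\sigma(X)\ge(1-\eta)\theta\ge2\theta/3$. □

**Lemma 5.3.** *The following hold for a cell at the time of a visit.*

- (a) *Every set $X$ meets at most $5\lambda K\lceil|X|/K\rceil$ reverse sets.*
- (b) *$\sum_i\min\{\pi(R_i),\rho\}\le10\lambda K\rho=\tilde O(1)$.*
- (c) *At most $10\lambda K$ sets are marked, and the listed sets have total size $\tilde O(n)$.*

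*Proof.* If $|X|\le K$, then $\sigma(X)\le4\theta$ by Lemma 5.2, so $F(X)\le5\theta$. This means that $X$ meets at most $5\lambda K$ reverse sets. Splitting a larger set into pieces of size at most $K$ proves (a).

A set of $K$ independent draws from $\pi$ meets $R_i$ with probability at least $\frac12\min\{1,K\pi(R_i)\}$. Averaging (a) over such sets gives $\sum_i\min\{1,K\pi(R_i)\}\le10\lambda K$. As $\rho K\ge1$, we have $\min\{\pi(R_i),\rho\}\le\rho\min\{1,K\pi(R_i)\}$, which proves (b).

Each marked set contributes $\rho$ to the sum in (b). Each listed set has size at most $2n\min\{\pi(R_i),\rho\}$. This proves (c). □

**Theorem 5.4.** *With high probability, Estimate$(S)$ has error at most $\epsilon\max\{\sigma(S),\mathrm{OPT}_1\}$ and takes $\tilde O(|S|)$ time.*

*Proof.* We may assume $V\neq\emptyset$. At scale 1 we have $\ell=0$ and $\rho\ge1$, so the selected table is current and has no marked sets. By the last claim of Lemma 5.1, applied to all cells of this scale, the error is at most $\eta\max\{\sigma(S),\theta\}$. Lemma 5.2 gives $\theta\le3\,\mathrm{OPT}_1$. Each vertex lies in at most $5\lambda$ sets by Lemma 5.3(a), which bounds the time. □

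**Theorem 5.5.** *With high probability, Maximize$(k)$ returns a set with spread at least $(1-1/e-\epsilon)\mathrm{OPT}_k$ and takes $\tilde O(n)$ time.*

*Proof.* Let $\sigma$ refer to the current graph and $\sigma'$ to the graph at the last refresh. Let $S^*$ be a current optimum, and put $\Lambda=\sigma(S^*)\ge k$.

Consider any $Y$ with $U\subseteq Y$ and $|Y|\le3K$. The two graphs differ only in edges entering $U$ and in the presence of vertices of $U$. For the same values $x$, the set $Y$ therefore reaches the same subset of $[n]$ in both. Hence
$$|\sigma(Y)-\sigma'(Y)|\le|U|\le\eta\Lambda.$$
Since $\sigma(Y)\le3\Lambda$, it follows that $\sigma'(Y)\le4\Lambda$.

Take $Y$ to be the union of $U$ and an optimal $K$-set for $\sigma'$. This shows that $\mathrm{OPT}_K$ was at most $4\Lambda$ at the refresh, so $\theta\le12\Lambda$ by Lemma 5.2. Lemma 5.1(a) now gives, for every $Y$ as above,
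$$|F(Y)-\sigma(Y)|\le13\eta\Lambda.$$

This applies to $X$ and to $P\cup U\cup S^*$. The algorithm makes $k-2\ell\ge(1-2\eta)k$ greedy additions, so (1) yields
$$\sigma(X)\ge(1-1/e-2\eta)(1-13\eta)\Lambda-13\eta\Lambda\ge(1-1/e-28\eta)\Lambda.$$
Moreover, $|X|\le k$ and $\sigma(X\cap V)=\sigma(X)$.

Greedy coverage takes time nearly linear in $n+N$ plus the total size of the listed sets. This is $\tilde O(n)$ by Lemma 5.3(c). □

### 5.2 Time complexity

Apart from computing tables, a refresh takes $\tilde O(n)$ time. We first bound the cost of fresh cells.

**Lemma 5.6.** *A visit to a fresh cell takes $\tilde O(\min\{n+m,\ n\theta/K\})$ time, where $m$ is the current number of edges.*

*Proof.* In the search for $R_i$, the vertices whose incoming edges are examined have total mass at most $\min\{\pi(R_i),\rho\}$. The search discovers at most $s+1$ vertices, and the edges generated at one vertex $v$ have distinct tails. By Lemma 5.1(c), their number is thus at most
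$$\min\{s+1,\ C(d(v)+\log n)\}=\tilde O(w(v)).$$
Since $w(v)\le2W\pi(v)$, Lemma 5.3(b) bounds the total time by $\tilde O(N+W)$. We have $N\le\lambda n$ and $W\le n+m$, so it remains to show that $W=\tilde O(n\theta/K)$.

Put $a=n/K\ge1$, and draw $K$ seeds independently and uniformly from $[n]$. If $v$ has $D$ active incoming edges, the tail of one of them is a seed with probability at least $1-e^{-D/a}$. Also,
$$\mathbb E\,e^{-D/a}=\prod_u\bigl(1-p_{uv}(1-e^{-1/a})\bigr)\le e^{-d(v)/(2a)}.$$
So $v$ is activated with probability at least $\frac13\min\{1,d(v)/a\}$. Summing over $v$ gives $\sum_v\min\{1,d(v)/a\}\le3\,\mathrm{OPT}_K\le12\theta$. Since $s\ge a$, we have $\min\{d(v),s\}\le s\min\{1,d(v)/a\}$. Therefore $W\le n+12s\theta=\tilde O(n\theta/K)$. □

The next lemma is proved in Section 6.

**Lemma 5.7.** *With high probability, for every $t\ge1$, the total time spent by a persistent cell up to time $t$ is $t\cdot\tilde O(n^{1+\mu+o(1)})$, and all its tables are correct.*

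*Proof of Theorem 4.1.* Theorems 5.4 and 5.5 cover the queries. Visits to a cell are more than $\eta K$ updates apart. By Lemma 5.6, a fresh cell thus costs $\tilde O(n\theta/K^2)\le\tilde O(n^{1+\mu})$ per update. Lemma 5.7 covers the persistent cells, and there are $O(\log^2n)$ cells in all. The numerical bounds follow from Lemma 3.1. □

The proof of Lemma 5.6 does not use the condition $\theta\le K^2n^\mu$. Keeping only the scales $K>k_0/2$ and making all their cells fresh gives the following.

**Corollary 5.8.** *In the setting of Theorem 4.1, suppose that the graph never has more than $m$ edges and that only maximization queries with $k\ge k_0$ are asked. After $\tilde O(n)$ initialization time, amortized update time $\tilde O(\min\{(n+m)/k_0,\ n^2/k_0^2\})$ is achievable without matrix multiplication.*

## 6. TECHNIQUES FOR MAINTAINING PERSISTENT CELLS

We now prove Lemma 5.7. Fix a cell with $\theta>K^2n^\mu$, and write $K=n^\kappa$. Since $\theta\le n$, we have $0\le\kappa<(1-\mu)/2$. Put
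$$T=\lceil Kn^\mu\rceil,\qquad g=\lceil n^{1-\mu}/K\rceil.$$
Then
$$g\le T\le\theta,\qquad N\le\lambda g,\qquad T^2=O(n^{1+\mu}),\qquad sT=\tilde O(n^{1+\mu}).\tag{4}$$
The cell lists $R_i$ exactly when $|R_i|\le s$. In this section, $\tilde O$ also hides factors $n^{o(1)}$.

### 6.1 Algebraic tools

We work over $\mathbb F_q$ for a prime $q\in[n^C,2n^C]$. Choose independent uniform elements $y_{uv}\in\mathbb F_q$, each when it is first needed. For a directed graph $H$, let $Y(H)$ have the entry $y_{uv}$ for each edge $uv$ and zeros elsewhere, and let $M(H)=I-Y(H)$. The next two lemmas are known; we include short proofs.

**Lemma 6.1** (Sankowski [14]). *For a fixed $H$, with high probability $M(H)$ is invertible, and the $(u,v)$ entry of its inverse is nonzero exactly when $u$ reaches $v$.*

*Proof.* Regard the $y_{uv}$ as variables. The determinant has constant term 1. As a power series, the inverse is $\sum_jY(H)^j$, whose $(u,v)$ entry enumerates the walks from $u$ to $v$. A simple path contributes a monomial with coefficient 1. So the $(u,v)$ entry of the adjugate is a nonzero polynomial exactly when $u$ reaches $v$. The determinant and these polynomials have degree at most $n$, and the Schwartz–Zippel lemma applies. □

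**Lemma 6.2** (sparse recovery; see [4]). *For each integer $1\le b\le n$, there is a random matrix $\Phi_b$ with $O(b\log n)$ rows, $n$ columns, and $O(\log n)$ nonzero entries per column that has the following property. For any fixed $f\in\mathbb F_q^n$, with high probability a decoder given $\Phi_bf$ returns $f$ if $f$ has at most $b$ nonzero entries, and reports "dense" otherwise. The decoder takes $\tilde O(b)$ time.*

*Proof.* Choose $O(\log n)$ independent random maps from $[n]$ to $2b$ buckets, and uniform $c_1,\ldots,c_n\in\mathbb F_q$. For each bucket of each map, record the sums $\alpha=\sum f_j$, $\beta=\sum jf_j$, and $\gamma=\sum c_jf_j$ over that bucket. Accept the value $\alpha$ at position $j=\beta/\alpha$ if $\alpha\ne0$, $j\in[n]$, and $\gamma=c_j\alpha$.

A bucket with exactly one nonzero coordinate is decoded correctly. Any other bucket is accepted with probability at most $1/q$. So with high probability we obtain the restriction $\hat f$ of $f$ to those nonzero coordinates that are alone in some bucket. This restriction does not depend on the $c_j$.

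Return $\hat f$ if it has at most $b$ nonzero entries and $\sum_jc_j\hat f_j=\sum_jc_jf_j$, and report "dense" otherwise. If $\hat f\ne f$, the equality holds with probability $1/q$. If $f$ has at most $b$ nonzero entries, each map isolates any one of them with probability at least $1/2$, so $\hat f=f$ with high probability. □

### 6.2 Replaying the missed updates

The cell does nothing between visits. Suppose that it is visited at time $t$ and was last visited at time $t'$, with $t'=0$ for the first visit. From the log, it collects the at most $t-t'$ pairs whose probabilities differ at these two times. It sets them to their new values one at a time, handling *all decreases before all increases*, in lexicographic order within each group. We call each such change a *step*.

In each sketch, a step on $uv$ adds $\delta e_ue_v^\top$ to $M(H_i)$, where $\delta\in\{0,\pm y_{uv}\}$. Recording a step in all sketches takes $\tilde O(N)\le\tilde O(n)$ time.

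**Lemma 6.3.** *After every step, $\sum_ir(H_i)\le8Nn\theta$.*

*Proof.* After a decrease, every $H_i$ is a subgraph of its version at time $t'$. After an increase, every $H_i$ is a subgraph of its version at time $t$. The bound holds at all visit times by Lemmas 5.2 and 5.1(d), and it is trivial at time 0. □

Once the sketches are fixed, every graph that can occur in a replay is determined by $i$, $t'$, $t$, and the number of steps taken. There are polynomially many such graphs, and this family does not depend on the $y_{uv}$ or the $\Phi_b$. By a union bound, we may assume that Lemma 6.1 holds for all of them, and that Lemma 6.2 holds for all rows and columns of their inverses. In particular, $M(H_i)^{-1}$ always has exactly $r(H_i)$ nonzero entries.

### 6.3 Representing the inverses

Let $\Phi=\Phi_b$ for $b=\min\{n,\lfloor s\rfloor\}$. All sketches of the cell are *rebuilt* after every $T$ steps. Each sketch stores the inverse $B$ of its matrix at the last rebuild, and the product $\Phi B$, in search trees of their nonzero entries. Initially $B=I$, which takes $\tilde O(Nn)\le\tilde O(n^{1+\mu})$ time to set up for all sketches.

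Suppose that $j\le T$ steps have occurred since the last rebuild. The current matrix of a sketch is $M=B^{-1}+AQ$, where $A$ has one column $\delta e_u$ and $Q$ has one row $e_v^\top$ for each step. Put $\Gamma=I_j+QBA$. The determinant lemma and the Woodbury identity give
$$\det M=\det(B^{-1})\det\Gamma,\qquad M^{-1}=B-BA\,\Gamma^{-1}QB.\tag{5}$$
Each entry of $\Gamma$ requires one look-up in $B$. The leading principal submatrices of $\Gamma$ are the corresponding matrices of earlier steps, so all of them are invertible by (5).

Each sketch also stores the inverse of one leading principal submatrix of $\Gamma$. When $\Gamma^{-1}$ is needed, we *extend* the stored inverse by $g$ rows and columns at a time, the last extension being possibly shorter. By the Schur complement formula, an extension uses one inversion of order at most $g$ and a constant number of products with dimensions at most $T,T,g$ in some order. By (3), it takes time
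$$\tilde O(\mathrm{MM}(T,T,g))\le\tilde O(n^{1+\mu}).\tag{6}$$

**Lemma 6.4.** *Given $\Gamma^{-1}$, we can list $R_i$ or determine that $|R_i|>s$ in $\tilde O(n^{1+\mu})$ time.*

*Proof.* If the target $z$ is absent, then $R_i$ is empty. Otherwise, $R_i$ is the support of $M^{-1}e_z=B\psi$, where $\psi=e_z-A\Gamma^{-1}QBe_z$. The vector $\psi$ has at most $T+1$ nonzero entries and is computed in $\tilde O(T^2)$ time. We form $(\Phi B)\psi$ in $\tilde O(sT)$ time and decode it. The bound follows from (4). □

**Lemma 6.5.** *Given their matrices $\Gamma^{-1}$, all $N$ sketches can be rebuilt in $\tilde O(Tn^{1+\mu})$ total time.*

*Proof.* Consider one sketch. Let $B'=M^{-1}$ be its new inverse, and let $r$ and $r'$ be the numbers of nonzero entries of $B$ and $B'$. We first form the $n\times T$ matrix $BA$ and the $T\times n$ matrix $L=\Gamma^{-1}QB$. Since $T\le\theta$, this takes $\tilde O(\mathrm{MM}(n,T,\theta))$ time.

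We recover the rows of $B'$ in rounds $b=\theta,2\theta,4\theta,\ldots,n$. Let $J$ be the set of rows still unknown at the start of round $b$. Using (5), we compute
$$B'[J]\,\Phi_b^\top=B[J]\,\Phi_b^\top-(BA)[J]\cdot(L\Phi_b^\top)$$
and decode each row. This recovers all rows with at most $b$ nonzero entries, so none remains after the last round.

In the first round $|J|=n$. In later rounds, each row in $J$ has more than $b/2$ nonzero entries, so $|J|\le2r'/b$. In both cases,
$$|J|\le\Bigl(1+\frac{2r'}{n\theta}\Bigr)\frac{n\theta}b.$$
As $\Phi_b$ is sparse, forming $B[J]\Phi_b^\top$ and $L\Phi_b^\top$ and decoding take $\tilde O(r+nT+|J|b)$ time. The remaining product splits into $\tilde O(1+r'/(n\theta))$ products with dimensions $n\theta/b,\ T,\ b$.

On a logarithmic scale, the triple $(n\theta/b,T,b)$ lies on the segment between $(n,T,\theta)$ and $(\theta,T,n)$. By convexity and symmetry, $\mathrm{MM}(n\theta/b,T,b)\le\mathrm{MM}(n,T,\theta)$. Finally, computing $\Phi B'$ takes $\tilde O(r')$ time. Since $n\theta\le\mathrm{MM}(n,T,\theta)$, the sketch is rebuilt in time
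$$\tilde O\Bigl(\Bigl(1+\frac{r+r'}{n\theta}\Bigr)\mathrm{MM}(n,T,\theta)\Bigr).$$

By Lemma 6.3, the sum over all sketches is $\tilde O(N\cdot\mathrm{MM}(n,T,\theta))$. We cut the last dimension into blocks of length $K^2n^\mu$ and apply (3) to obtain
$$N\cdot\mathrm{MM}(n,T,\theta)=O\Bigl(\frac{\lambda nK}{\theta}\cdot\frac{\theta}{K^2n^\mu}\cdot K^2n^{3\mu}\Bigr)=O(\lambda Kn^{1+2\mu})=\tilde O(Tn^{1+\mu}).\qquad\square$$

### 6.4 Repairing the table

It remains to show that few reverse sets need to be recomputed.

**Lemma 6.6.** *After the replay from time $t'$ to time $t$, the new table is obtained by $\tilde O(t-t')$ applications of Lemma 6.4 and $\tilde O(n)$ additional time.*

*Proof.* Let $U$ be the set of vertices touched between the two times, so that $|U|\le t-t'$. A sketch whose target is now absent receives the empty set. Among the other sketches, we recompute those for which

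1. the old set was marked,
2. the old set was listed and meets $U$, or
3. the target lies in $U$.

These are found by scanning the old table.

Every remaining sketch has a target that is present at both times and an old set disjoint from $U$. No edge entering a vertex of that set has changed, so the set is unchanged.

We now apply Lemma 5.3. At most $10\lambda K$ sketches are of the first kind. At most $5\lambda(K+|U|)$ are of the second kind, by part (a) at time $t'$. The same bound holds for the third kind by part (a) at time $t$, because their new sets meet $U$. Since $t-t'>\eta K$, the total is $\tilde O(t-t')$. □

*Proof of Lemma 5.7.* Up to time $t$, the cell performs at most $t$ steps and at most $t/T$ rebuilds. By Lemma 6.6, it recomputes $\tilde O(t)$ reverse sets. By Lemmas 6.4 and 6.5, all work other than extensions takes $\tilde O(tn^{1+\mu})$ time.

There are at most $Nt/g\le\lambda t$ extensions by exactly $g$ rows. There is at most one shorter extension per recomputed set, and at most one per sketch at each rebuild. The latter number at most $Nt/T\le\lambda t$. Thus there are $\tilde O(t)$ extensions in all, and (6) bounds the cost of each. □

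**Corollary 6.7.** *In the setting of Theorem 4.1, if only estimation queries and maximization queries with $k=1$ are asked, then amortized update time $\tilde O(n^{1.58})$ is achievable.*

*Proof.* Only scale 1 is needed. Then $\kappa=0$, and only the first inequality of (2) is used. That inequality is equivalent to $\omega(1,1,1/\mu)\le3$. For $\mu=0.5799$, interpolating between the last two entries of the table in Section 3.3 gives $\omega(1,1,1/\mu)<2.999$. □

## 7. CONCLUSIONS

We have shown that, for a sequence of operations fixed in advance and starting from the empty network, influence estimation and $(1-1/e-\epsilon)$-approximate influence maximization for all budgets can be supported in $\tilde O(n^{1.615})$ amortized update time. This beats recomputation on networks with polynomially more than $n^{1.615}$ edges.

The result is theoretical. The index relies on fast matrix multiplication, and its persistent cells can use considerably more space than the index of [12]. We do not claim that the exponent is optimal.

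Any improvement is limited by dynamic reachability. Given an $n$-vertex directed graph with terminals $a$ and $b$, let $b$ point to $1000n$ new leaves. Add a vertex $h$ that points to $a$ and to $617n$ leaves of its own, and set all probabilities to one. Every vertex other than $h$ has spread at most $1001n$, and $b$ has spread at least $1000n$. The spread of $h$ is at least $1617n$ if $a$ reaches $b$, and at most $619n$ otherwise. So a $0.62$-approximate answer for $k=1$ is $h$ exactly when $a$ reaches $b$. For that problem, there is evidence that subquadratic updates require fast matrix multiplication [1].

It remains open whether our bound can be achieved in the worst case, or against an adaptive adversary.
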